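# A Short Convergence Proof for Biased Wasserstein Gradient Descent via Distance Penalization

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence of stochastic particle gradient descent with biased gradient estimates for smooth, geodesically convex objectives. The existing proof derives separate recursions for the objective and for the distance to the minimizer, and then eliminates the gradient norm between them. We replace these steps with a single descent inequality for the objective penalized by the squared distance to the minimizer. The gradient norm never has to be estimated. We recover the sublinear and linear rates for the same step sizes, with constants at least as good, and correct a missing normalization in the sublinear bound. The same inequality also gives the rate under the Polyak-Łojasiewicz condition and the exact worst-case error caused by the bias.

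## 1 Introduction

Transport-based sampling moves particles from an initial law $\mu_0$ toward a target $\mu_*$. When the target is specified as a minimizer of a functional $\mathcal L$, a natural scheme is

$$X_{k+1}=X_k-\eta G_k(X_k),\qquad X_k\sim\mu_k,$$

where $G_k$ is a noisy, possibly biased estimate of the Wasserstein gradient of $\mathcal L$ at $\mu_k$ (Nitanda & Suzuki, 2017).

Our subject is Theorem 1 of *Deterministic Transport-Based Sampling via Wasserstein Gradient Flows* (Anonymous, n.d.), hereafter the *source paper*. That theorem bounds the error of this scheme under geodesic convexity. We prove it by viewing the unchanged iteration as a descent method for

$$F_a(\mu)=\mathcal L(\mu)-\mathcal L(\mu_*)+\frac a2W_2^2(\mu,\mu_*),\qquad a\ge0. \tag{1}$$

The penalty raises the smoothness constant from $L$ to $L+a$, and the step size $\eta\le 1/(4L)$ has room for this increase. This viewpoint has two benefits:

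1. **One estimate.** An estimate of the distance alone contains the squared gradient norm with an unfavorable sign, and a second estimate is needed to pay for it. In the descent inequality for $F_a$, this term has the favorable sign and can be dropped (Appendix A).

2. **One argument for all regimes.** The choice $a=1/(4\eta)$ proves both parts of the main theorem, and $a=0$ proves the Polyak-Łojasiewicz (PL) result (Section 2). Keeping the dropped term gives the optimal bias constant (Section 3).

**Motivations** Potentials that combine the objective gap with the squared distance are classical in Euclidean optimization (Bansal & Gupta, 2019; Taylor & Bach, 2019), and $8\eta F_{1/(4\eta)}$ is the quantity that the source paper bounds. The identity we use for the bias comes from Ajalloeian & Stich (2020). These tools are not new. Our contribution is to apply that identity to the penalized objective, which makes both lemmas of the source paper unnecessary. Appendix D gives a fuller comparison.

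**Notations** We write $\mathcal P_2$ for the probability measures on $\mathbb R^d$ with finite second moment and $\mathcal P_2^r$ for the absolutely continuous ones. Norms and inner products of vector fields are taken in $L_2(\mu;\mathbb R^d)$, with $\mu=\mu_k$ at step $k$. The objective gap is $\Delta(\mu)=\mathcal L(\mu)-\mathcal L(\mu_*)\ge0$. The symbol $\mathbf E_k$ denotes expectation conditional on the history before $G_k$ is drawn.

## 2 Wasserstein Gradient Descent

This section recalls the setting of the source paper and states the results.

The only outside result we use is Brenier's theorem (Villani, 2003, Theorem 2.12), which already underlies the definition of the gradient. For $\mu\in\mathcal P_2^r$ and $\nu\in\mathcal P_2$, it says that the optimal coupling is unique and equals $(id,t_\mu^\nu)_\sharp\mu$. Here $t_\mu^\nu$ is the $\mu$-a.e. unique gradient of a convex function that pushes $\mu$ to $\nu$.

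**Stochastic Particle Gradient Descent** Let $\mathcal L:\mathcal P_2\to\mathbb R$ have a minimizer $\mu_*\in\mathcal P_2$. Suppose that at each $\mu\in\mathcal P_2^r$ it has a Wasserstein gradient $\nabla_W\mathcal L(\mu)\in L_2(\mu;\mathbb R^d)$, meaning that

$$\mathcal L(\nu)-\mathcal L(\mu)=\langle\nabla_W\mathcal L(\mu),\,t_\mu^\nu-id\rangle+o(W_2(\mu,\nu)). \tag{2}$$

From a fixed $\mu_0$ and a step size $\eta>0$, stochastic particle gradient descent (SPGD) generates

$$\mu_{k+1}=(id-\eta G_k)_\sharp\mu_k. \tag{3}$$

**Assumption 1.** *There are constants $L,\tau,\sigma^2\ge0$ for which the following hold.*

1. *Every iterate $\mu_k$ lies in $\mathcal P_2^r$.*

2. *For $\mu\in\mathcal P_2^r$ and $\xi\in L_2(\mu;\mathbb R^d)$,*
$$\mathcal L((id+\xi)_\sharp\mu)\le\mathcal L(\mu)+\langle\nabla_W\mathcal L(\mu),\xi\rangle+\frac L2\|\xi\|^2.$$

3. *At every step, $\|\mathbf E_k[G_k]-\nabla_W\mathcal L(\mu_k)\|^2\le\tau$ and $\mathbf E_k\|G_k-\mathbf E_k[G_k]\|^2\le\sigma^2$.*

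**Convergence under geodesic convexity** The main theorem uses the following condition, with a constant $c\ge0$.

**Assumption 2** (Geodesic convexity). *Any $\mu,\nu\in\mathcal P_2$ have an optimal coupling $\gamma$ whose interpolation $\mu^s=((1-s)\pi_1+s\pi_2)_\sharp\gamma$ satisfies*

$$\mathcal L(\mu^s)\le(1-s)\mathcal L(\mu)+s\mathcal L(\nu)-\frac c2s(1-s)W_2^2(\mu,\nu),\qquad s\in[0,1],$$

*where $\pi_1,\pi_2$ are the coordinate projections.*

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $4L\eta\le1$ and $T\ge1$, and put $V(\mu)=W_2^2(\mu,\mu_*)+8\eta\Delta(\mu)$. When $c=\tau=0$,*

$$\frac1T\sum_{k=0}^{T-1}\mathbf E[\Delta(\mu_k)]\le\frac{V(\mu_0)-\mathbf E[V(\mu_T)]}{2\eta T}+\eta\sigma^2\le\frac1{2T}\left(\frac1\eta W_2^2(\mu_0,\mu_*)+8\Delta(\mu_0)\right)+\eta\sigma^2. \tag{4}$$

*When $c>0$,*

$$\mathbf E[V(\mu_T)]\le\frac{4\tau}{c^2}+\frac{8\eta\tau}c+\frac{4\eta\sigma^2}c+\left(1-\frac{c\eta}2\right)^TV(\mu_0). \tag{5}$$

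Appendix A contains the proof. Inequality (5) is the source paper's linear rate, with $16\eta\tau/c$ improved to $8\eta\tau/c$.

**Remark 1.** *The source paper prints $8\mathcal L(\mu_0)$ where (4) has $8\Delta(\mu_0)$. Its proof discards the term $-\mathbf E[\mathcal L(\mu_T)]$, and so tacitly assumes $\mathbf E[\mathcal L(\mu_T)]\ge0$. Under that condition, in particular whenever $\mathcal L\ge0$, the first inequality in (4) gives the printed bound, because*

$$V(\mu_0)-\mathbf E[V(\mu_T)]\le W_2^2(\mu_0,\mu_*)+8\eta\big(\mathcal L(\mu_0)-\mathbf E[\mathcal L(\mu_T)]\big).$$

*Without some normalization the printed bound is false. Subtracting a large constant from $\mathcal L$ makes its right side negative, and changes neither the assumptions nor its left side.*

**Convergence under Polyak-Łojasiewicz condition** The source paper's second theorem replaces convexity by the following condition, with $c>0$.

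**Assumption 3** (PL condition). *Every $\mu\in\mathcal P_2^r$ satisfies $c\,\Delta(\mu)\le\|\nabla_W\mathcal L(\mu)\|^2$.*

**Theorem 2.** *Let Assumptions 1 and 3 hold, and let $L\eta\le1$. Then*

$$\mathbf E[\Delta(\mu_T)]\le\left(1-\frac{c\eta}2\right)^T\Delta(\mu_0)+\frac\tau c+\frac{L\eta\sigma^2}c.$$

Appendix B contains the proof. This is the Wasserstein form of the PL bound of Ajalloeian & Stich (2020). It implies the source paper's Theorem 2, which requires $4L\eta\le1$ and has contraction factor $1-c\eta/4$ and residual error $(3\tau+2L\eta\sigma^2)/c$.

## 3 Application: The Exact Cost of Bias

The proof of Theorem 1 discards a nonpositive term. Retaining it gives a sharper bound, which the theorems above do not rely on.

**Proposition 1.** *Let Assumptions 1 and 2 hold with $c>0$, and let $a\ge0$ satisfy $(L+a)\eta\le1$. Then*

$$\mathbf E[F_a(\mu_T)]\le(1-c\eta)^TF_a(\mu_0)+\frac{(c+a)\tau}{2c^2}+\frac{(L+a)\eta\sigma^2}{2c}.$$

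Appendix C contains the proof. For $V=8\eta F_{1/(4\eta)}$, the bias term becomes $\tau/c^2+4\eta\tau/c$, one quarter of that in the source paper. It cannot be lowered further.

**Example 1.** *Take $\mathcal L(\mu)=\frac c2\int|x|^2\,\mathrm d\mu$, so that $L=c$ and $\mu_*=\delta_0$. Let $\mu_0\in\mathcal P_2^r$, $c\eta<1$, and $G_k(x)=cx-b$ with $|b|^2=\tau$. The assumptions hold with $\sigma=0$, and $X_k-b/c=(1-c\eta)^k(X_0-b/c)$. Hence $F_a(\mu_k)=\frac{c+a}2\int|x|^2\,\mathrm d\mu_k$ tends to $(c+a)\tau/(2c^2)$.*

## Conclusion

The convex, strongly convex and PL rates for biased SPGD all follow from one descent inequality for a penalized objective.

We have kept the hypotheses of the source paper, and with them its limitations. The iterates must be absolutely continuous, so finite particle systems are not covered, and the objective must be smooth along every square-integrable perturbation.

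## References

A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.

Anonymous. Deterministic transport-based sampling via Wasserstein gradient flows. Manuscript, n.d.

N. Bansal and A. Gupta. Potential-function proofs for gradient methods. *Theory of Computing*, 15(4), 2019.

C. Bonet, T. Uscidda, A. David, P.-C. Aubin-Frankowski, and A. Korba. Mirror and preconditioned gradient descent in Wasserstein space. arXiv:2406.08938, 2024.

S. Chewi, T. Maunu, P. Rigollet, and A. J. Stromme. Gradient descent algorithms for Bures-Wasserstein barycenters. arXiv:2001.01700, 2020.

Y. Demidovich, G. Malinovsky, I. Sokolov, and P. Richtárik. A guide through the zoo of biased SGD. arXiv:2305.16296, 2023.

N. Lanzetti, E. C. Balta, D. Liao-McPherson, and F. Dörfler. Stochastic Wasserstein gradient flows using streaming data with an application in predictive maintenance. arXiv:2301.12461, 2023.

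A. Nitanda and T. Suzuki. Stochastic particle gradient descent for infinite ensembles. arXiv:1712.05438, 2017.

J. Nylöf, S. Nietert, J. Pallage, G. Ferrari-Trecate, D. Kuhn, and J. Lygeros. An accelerated proximal gradient method for Wasserstein space. arXiv:2611.08468, 2026.

A. Salim, A. Korba, and G. Luise. The Wasserstein proximal gradient algorithm. arXiv:2002.03035, 2020.

V. C. Ta, T. M. H. Chu, and M.-N. Tran. On the convergence of Wasserstein gradient descent for sampling. arXiv:2602.03413, 2026.

A. Taylor and F. Bach. Stochastic first-order methods: non-asymptotic and computer-aided analyses via potential functions. *COLT*, 2019. arXiv:1902.00947.

C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.

Z. Yang, Y. Zhang, Y. Chen, and Z. Wang. Variational transport: a convergent particle-based algorithm for distributional optimization. arXiv:2012.11554, 2020.

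## A Proof of Theorem 1

At $\mu\in\mathcal P_2^r$, write

$$g=\nabla_W\mathcal L(\mu),\qquad u=id-t_\mu^{\mu_*},\qquad\text{so that }\ \|u\|=W_2(\mu,\mu_*).$$

At step $k$ we take $\mu=\mu_k$ and put $m=\mathbf E_k[G_k]$.

**Lemma 1** (Penalized descent). *Under Assumption 1, if $a\ge0$ and $(L+a)\eta\le1$, then*

$$\mathbf E_k[F_a(\mu_{k+1})]\le F_a(\mu_k)-a\eta\langle u,m\rangle+\frac\eta2\big(\tau-\|g\|^2\big)+\frac{(L+a)\eta^2\sigma^2}2.$$

*Proof.* The maps $id-\eta G_k$ and $id-u$ push $\mu_k$ to $\mu_{k+1}$ and $\mu_*$ respectively, so $W_2^2(\mu_{k+1},\mu_*)\le\|u-\eta G_k\|^2$. Together with smoothness at $\xi=-\eta G_k$, this gives

$$F_a(\mu_{k+1})\le F_a(\mu_k)-\eta\langle g+au,G_k\rangle+\frac{(L+a)\eta^2}2\|G_k\|^2.$$

Apply $\mathbf E_k$, using $\mathbf E_k\|G_k\|^2\le\|m\|^2+\sigma^2$. The coefficient of $\|m\|^2$ is at most $\eta/2$, and the claim follows from

$$\|m\|^2-2\langle g,m\rangle=\|m-g\|^2-\|g\|^2\le\tau-\|g\|^2. \qquad\square$$

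We also need the usual first-order form of the assumptions. For every $\mu\in\mathcal P_2^r$,

$$\frac c2\|u\|^2\le\langle g,u\rangle-\Delta(\mu)\le\frac L2\|u\|^2. \tag{6}$$

The upper bound is smoothness at $\xi=-u$. For the lower bound, Brenier's theorem shows that the interpolation from $\mu$ to $\mu_*$ is $\mu^s=(id-su)_\sharp\mu$. The map $id-su=(1-s)\,id+s\,t_\mu^{\mu_*}$ is the gradient of a convex function, hence optimal. So (2) and Assumption 2 give

$$-s\langle g,u\rangle+o(s)=\mathcal L(\mu^s)-\mathcal L(\mu)\le-s\Delta(\mu)-\frac c2s(1-s)\|u\|^2.$$

Dividing by $s$ and letting $s\downarrow0$ proves (6). Applying (6) at any $\mu\ne\mu_*$ shows that $c\le L$, and therefore $c\eta\le1/4$.

*Proof of Theorem 1.* Take $a=1/(4\eta)$, so that $(L+a)\eta\le1/2$ and $V=8\eta F_a$. Multiply Lemma 1 by $8\eta$ and drop the term in $-\|g\|^2$:

$$\mathbf E_k[V(\mu_{k+1})]\le V(\mu_k)-2\eta\langle u,m\rangle+4\eta^2\tau+2\eta^2\sigma^2. \tag{7}$$

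If $c=\tau=0$, then $m=g$, so $\langle u,m\rangle\ge\Delta(\mu_k)$ by (6). Taking expectations in (7) and summing over $k<T$ gives the first inequality of (4). The second follows from $V\ge0$.

If $c>0$, then (6), the Cauchy-Schwarz and Young inequalities, and $2c\eta\le1$ give

$$\langle u,m\rangle\ \ge\ \Delta(\mu_k)+\frac c2\|u\|^2-\sqrt\tau\,\|u\|\ \ge\ \Delta(\mu_k)+\frac c4\|u\|^2-\frac\tau c\ \ge\ \frac c4V(\mu_k)-\frac\tau c.$$

Thus (7) yields

$$\mathbf E[V(\mu_{k+1})]\le\left(1-\frac{c\eta}2\right)\mathbf E[V(\mu_k)]+\frac{2\eta\tau}c+4\eta^2\tau+2\eta^2\sigma^2.$$

Iterating, with $\sum_{j\ge0}(1-c\eta/2)^j=2/(c\eta)$, gives (5). $\square$

## B Convergence Proof under PL Condition

*Proof.* If $\Delta$ vanishes on $\mathcal P_2^r$, there is nothing to prove. Otherwise, pick $\mu\in\mathcal P_2^r$ with $\Delta(\mu)>0$. Smoothness at $\xi=-\eta g$ and Assumption 3 give

$$0\le\Delta(\mu)-\frac\eta2\|g\|^2\le\left(1-\frac{c\eta}2\right)\Delta(\mu),$$

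so $1-c\eta/2\ge0$. Lemma 1 with $a=0$, combined with Assumption 3, gives

$$\mathbf E_k[\Delta(\mu_{k+1})]\le\left(1-\frac{c\eta}2\right)\Delta(\mu_k)+\frac{\eta\tau}2+\frac{L\eta^2\sigma^2}2.$$

Taking expectations and iterating proves Theorem 2. $\square$

## C Proof of Proposition 1

*Proof.* Minimality of $\mu_*$ and Assumption 2 give

$$0\le\Delta(\mu^s)\le(1-s)\left(\Delta(\mu)-\frac c2s\|u\|^2\right).$$

Dividing by $1-s$ and letting $s\uparrow1$ gives $\Delta(\mu)\ge\frac c2\|u\|^2$. At $\mu=\mu_k$, inequality (6) now implies both

$$\langle u,m\rangle\ge c\|u\|^2-\sqrt\tau\,\|u\|\ge\frac c2\|u\|^2-\frac\tau{2c}$$

and

$$\Delta(\mu_k)\le\|g\|\,\|u\|-\frac c2\|u\|^2\le\frac{\|g\|^2}{2c}.$$

Substituting these into Lemma 1 gives

$$\mathbf E_k[F_a(\mu_{k+1})]\le(1-c\eta)F_a(\mu_k)+\frac{(c+a)\eta\tau}{2c}+\frac{(L+a)\eta^2\sigma^2}2.$$

Since $0<c\eta\le L\eta\le1$, taking expectations and iterating proves the claim. $\square$

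## D Background of the Proof

SPGD and a descent lemma for it are due to Nitanda & Suzuki (2017). The only earlier proof of Theorem 1 that we know is the source paper's. It proves one lemma for the objective and another for the distance. Each uses a bias-variance decomposition and two Young-type splittings, and the lemmas are then combined to cancel the gradient norm. Appendix A uses one decomposition and one Young inequality, and has no elimination step. It also verifies the lower bound in (6) and the condition $2c\eta\le1$, both of which the source paper uses without proof.

The closest Euclidean arguments are those of Ajalloeian & Stich (2020) and Taylor & Bach (2019). Lemma 2 of the former contains the Euclidean case $a=0$ of our Lemma 1, proved by the same identity. Those authors also use a bias in a fixed direction to show that an error floor is tight, as we do in Example 1. Their function-value bound does not give (5), since converting it to a distance bound costs a factor of order $L/c$ in the variance term. Theorem 5 of Taylor & Bach (2019) uses a potential of the form (1), with a time-dependent weight, for unbiased gradients of convex functions. Demidovich et al. (2023) analyze biased Euclidean SGD under strong convexity through a recursion for the distance.

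In Wasserstein space, the coupling bound that opens the proof of Lemma 1 is standard. It expresses the semiconcavity of $W_2^2$ (Ambrosio et al., 2008, Section 7.3), which Chewi et al. (2020) use for barycenter problems. Lanzetti et al. (2023) obtain linear convergence in distance for unbiased estimators under a second-moment condition. Salim et al. (2020) and Bonet et al. (2024) treat exact gradients through a discrete evolution variational inequality and a three-point inequality, respectively. Estimated gradients are studied by Yang et al. (2020) under the PL condition and by Ta et al. (2026) for sampling. Nylöf et al. (2026) transfer Hilbert-space results through a convex lift of the objective, with exact or unbiased gradients. The proof given here needs no lift, and uses convexity only along geodesics that end at $\mu_*$.
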